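# Stochastic Approximation for Symmetric Indefinite Equations: Global Convergence, Efficiency and a Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the equation $g(x)=0$ when only unbiased evaluations of $g$ with variance at most $\sigma^2$ are available. The Jacobian is symmetric and has singular values in $[m,M]$ on all of $R^n$, but it may be indefinite. Put $\kappa=M/m$. We give a matrix-free method that attains $E\|g\|^2\le\varepsilon^2$ from any starting point with $O(\kappa^2\log(2+\|g(x_0)\|/\varepsilon)+\kappa^4\sigma^2/\varepsilon^2)$ evaluations. A correction step makes it asymptotically efficient if the Jacobian is Hölder continuous and the noise is mean-square continuous at the solution.

In contrast to the convex and convex-concave cases, the worst-case cost of noise grows like a power of $\kappa$. In high dimension, every randomized method confined to a ball of arbitrary fixed radius needs $\Omega(\kappa^{1/5}\sigma^2/\varepsilon^2)$ evaluations. The factor disappears from the leading term if the samples are mean-square Lipschitz and each can be evaluated at two points.

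**Key words:** symmetric equations, stochastic approximation, global convergence, asymptotic efficiency, lower complexity bounds

## 1 Introduction

Li and Fukushima [10] solved equations with a symmetric, uniformly nonsingular Jacobian by using the difference $g(x+\delta g(x))-g(x)$ in place of a derivative. Su, Zhang and Zhao [16] recently proved that $O(\kappa^2\log(1/\varepsilon))$ evaluations suffice for such equations on $R^n$, in every dimension. Both works require exact values of $g$. In many saddle point and KKT systems, however, $g$ is an expectation and can only be sampled.

The usual tool is then the Robbins-Monro method [14], which is asymptotically efficient after averaging [13]. It requires a stable solution, and under nondegenerate noise it avoids a solution with an indefinite Jacobian [12]. Stability can be dispensed with by estimating the whole Jacobian [15], or by sampling derivatives as in stochastic Hamiltonian methods [11] and stochastic Gauss-Newton methods [1]. For strongly convex [6] and strongly convex-concave [5] problems, $\sigma^2/\varepsilon^2$ evaluations pay for the noise, up to logarithmic factors. We know of no corresponding theory under the hypotheses of [10] and [16].

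This paper develops such a theory, assuming the bounds on the Jacobian throughout $R^n$. There are four results.

1. A method that stores a few vectors reduces the mean squared residual at the rate $\kappa^4\sigma^2/N$ in $N$ evaluations (Theorem 3.1).
2. If the noise is mean-square continuous at the solution, a correction step comes arbitrarily close to the Cramér-Rao covariance. It attains that covariance if the Jacobian is also Hölder continuous there (Theorem 3.2).
3. This efficiency cannot be uniform over the class. In high dimension, methods confined to a ball of any fixed radius need $\Omega(\kappa^{1/5}\sigma^2/\varepsilon^2)$ evaluations (Theorem 4.1). So noise is polynomially more expensive here than in [5] and [6].
4. If the samples are mean-square Lipschitz and can be evaluated at two points, the optimal leading term is attained uniformly, with constant one (Theorem 5.1).

The lower bound is the main new construction. We do not determine the exact power of $\kappa$, which our results place between $1/5$ and $4$.

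Section 2 describes the basic method. Section 3 proves its convergence and introduces the correction. Section 4 contains the lower bound, and Section 5 treats samples that can be reused.

## 2 Algorithm and Its Properties

We consider

$$g(x)=0,\qquad x\in R^n, \tag{2.1}$$

under the following conditions.

**Assumption A** The map $g:R^n\to R^n$ is continuously differentiable. For every $x$, the Jacobian $\nabla g(x)$ is symmetric and has singular values in $[m,M]$, where $m>0$.

**Assumption B** An evaluation at $x$ returns $G(x,\xi)$, where $\xi$ is drawn from a fixed distribution, independently of the past. For every $x$,

$$E\,G(x,\xi)=g(x),\qquad E\|G(x,\xi)-g(x)\|^2\le\sigma^2 .$$

Hadamard's theorem [9, 5.3.10] says that a $C^1$ map of $R^n$ whose Jacobian has a uniformly bounded inverse is a homeomorphism onto $R^n$. Applying the mean value inequality to $g$ and $g^{-1}$ gives

$$m\|x-y\|\le\|g(x)-g(y)\|\le M\|x-y\|. \tag{2.2}$$

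Thus (2.1) has exactly one solution $x^*$. Throughout, we put

$$\kappa=M/m,\qquad \delta=1/(2M),\qquad K=\lceil1500\kappa^2\rceil,$$

and $C$ denotes an absolute constant whose value may change.

We shall also need to solve shifted equations. Let $h$ be $g$ plus a constant vector, and let $\hat h(x)$ denote a fresh random estimate of $h(x)$. A *sweep* for $h$ consists of $K$ repetitions of

$$u=\hat h(x),\qquad v=\hat h(x+\delta u),\qquad x:=x-\frac{v-u}{30M}. \tag{2.3}$$

The direction is that of [10], but the difference parameter $\delta$ stays fixed. A vanishing parameter would let the noise dominate $v-u$.

The work is divided into *rounds*. A round has an integer *weight* $q$ and uses at most $qQ$ evaluations, where $Q$ is a fixed unit. Given a budget $N\ge3Q$, let $T$ be the largest integer with $3Q2^T\le N$. The *schedule with budget $N$* consists of $2^T$ rounds of weight $1$, followed by rounds of weights $2,4,\dots,2^T$. It uses at most $N$ evaluations.

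**Algorithm 1**

**Step 0.** Choose $x_0\in R^n$ and $N\ge6K$. Put $x:=x_0$ and $Q=2K$.

**Step 1.** For each weight $q$ in the schedule with budget $N$, perform a sweep for $g$ in which every estimate is the mean of $q$ evaluations.

**Step 2.** Return $\hat x=x$.

The analysis rests on a merit function. It is an explicit counterpart of the merit function built from Moreau envelopes in [16]. By symmetry, $h=\nabla f$ for some $f$. Define

$$V(x)=\frac{f(x+\delta h(x))-f(x)}{\delta}-\frac12\|h(x)\|^2,\qquad \Delta(x)=h(x+\delta h(x))-h(x).$$

The algorithm never evaluates $f$ or $V$.

**Lemma 2.1** *Let Assumption A hold. Then*

$$\tfrac14\|h(x)\|^2\le V(x)\le\tfrac34\|h(x)\|^2. \tag{2.4}$$

*For any $e\in R^n$, the point $x_+=x-(\Delta(x)+e)/(30M)$ satisfies*

$$V(x_+)\le\Big(1-\frac1{180\kappa^2}\Big)V(x)+\frac13\|e\|^2. \tag{2.5}$$

**Proof** Taylor's formula gives $|V-\frac12\|h\|^2|\le\frac12M\delta\|h\|^2$, which is (2.4). Differentiation gives

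$$\nabla V(x)=2M\,(I+\delta\nabla g(x))\,\Delta(x).$$

The matrix $I+\delta\nabla g$ is symmetric with eigenvalues in $[\frac12,\frac32]$, and $\Delta$ is Lipschitz with constant $\frac52M$. Write $\Delta=\Delta(x)$. Integrating from $x$ to $x_+$, we obtain

$$V(x_+)-V(x)\le\frac1{15}\Big(-\frac12\|\Delta\|^2+\frac32\|\Delta\|\|e\|+\frac1{16}\|\Delta+e\|^2\Big).$$

Since $\frac32\|\Delta\|\|e\|\le\frac18\|\Delta\|^2+\frac92\|e\|^2$, the right-hand side is at most $-\frac1{60}\|\Delta\|^2+\frac13\|e\|^2$. Finally, (2.2) and (2.4) give $\|\Delta\|^2\ge\|h(x)\|^2/(4\kappa^2)\ge V(x)/(3\kappa^2)$. □

**Lemma 2.2** *Let Assumption A hold. Suppose that every estimate in a sweep satisfies, conditionally on the past,*

$$E\|\hat h(x)-h(x)\|^2\le\nu^2+\frac{\|h(x)\|^2}{10^4\kappa^2}. \tag{2.6}$$

*If the sweep leads from $x$ to $x'$, then*

$$E\|h(x')\|^2\le\frac1{40}\|h(x)\|^2+6000\kappa^2\nu^2. \tag{2.7}$$

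**Proof** Consider one step (2.3), and let $\Gamma$ be the right-hand side of (2.6). Write $u=h(x)+e_1$ and $v=h(x+\delta u)+e_2$. Then $E\|e_1\|^2\le\Gamma$. Since

$$\|h(x+\delta u)\|\le\tfrac32\|h(x)\|+\tfrac12\|e_1\|,$$

(2.6) gives $E\|e_2\|^2\le5\Gamma$. The vector $e=v-u-\Delta(x)$ satisfies $\|e\|\le\frac32\|e_1\|+\|e_2\|$, so $E\|e\|^2\le15\Gamma$. By Lemma 2.1,

$$E\,V(x_+)\le\Big(1-\frac1{180\kappa^2}+\frac1{500\kappa^2}\Big)V(x)+5\nu^2\le\Big(1-\frac1{300\kappa^2}\Big)V(x)+5\nu^2 .$$

After $K$ steps, $E\,V(x')\le \exp(-5)V(x)+1500\kappa^2\nu^2$. Now apply (2.4) and $3\exp(-5)<1/40$. □

**Lemma 2.3** *Suppose that a round of weight $q$ leading from $x$ to $x'$ satisfies, conditionally on the past,*

$$E\|h(x')\|^2\le\tfrac14\|h(x)\|^2+A/q .$$

*Then the schedule with budget $N\ge3Q$, started at $x_0$, ends at a point $\hat x$ with*

$$E\|h(\hat x)\|^2\le4^{-N/(6Q)}\|h(x_0)\|^2+12AQ/N .$$

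**Proof** Put $D=4^{-2^T}\|h(x_0)\|^2$. After the rounds of weight $1$, the mean squared residual is at most $D+2A$. By induction, it is at most $D+2A/2^i$ after the round of weight $2^i$. The claim follows from $2^T>N/(6Q)$. □

## 3 Global Convergence and Asymptotic Efficiency

The first bound involves neither the dimension nor a modulus of continuity of $\nabla g$.

**Theorem 3.1** *Under Assumptions A and B, Algorithm 1 satisfies*

$$E\|g(\hat x)\|^2\le4^{-N/(12K)}\|g(x_0)\|^2+C\kappa^4\sigma^2/N . \tag{3.1}$$

*In particular, $O(\kappa^2\log(2+\|g(x_0)\|/\varepsilon)+\kappa^4\sigma^2/\varepsilon^2)$ evaluations give $E\|g(\hat x)\|^2\le\varepsilon^2$.*

**Proof** In a round of weight $q$, (2.6) holds with $\nu^2=\sigma^2/q$. By Lemma 2.2, we may apply Lemma 2.3 with $A=6000\kappa^2\sigma^2$ and $Q=2K$. □

We next remove the factor $\kappa^4$ asymptotically. As in Le Cam's one-step estimator [17, Section 5.7], most evaluations are spent on measuring the residual at a preliminary point. Since no Jacobian is available for a Newton step, we solve an equation whose right-hand side is a magnified copy of that residual. We then shrink the resulting displacement, and its error shrinks with it.

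**Algorithm 2**

**Step 0.** Choose $x_0$, $\theta\in(0,1)$ and $N$ with $N_0=\lfloor\theta N/2\rfloor\ge6K$. Put $N_1=N-2N_0$ and $\Lambda=\ln N$.

**Step 1.** Run Algorithm 1 from $x_0$ with budget $N_0$, obtaining $z$.

**Step 2.** Let $\bar u$ be the mean of $N_1$ evaluations at $z$.

**Step 3.** Run Algorithm 1 for $h=g+\Lambda\bar u$ from $z$ with budget $N_0$, obtaining $z'$.

**Step 4.** Return $\hat x=(\Lambda z+z')/(\Lambda+1)$.

**Assumption C** $E\|G(x,\xi)-G(x^*,\xi)\|^2\to0$ as $x\to x^*$.

Let $J=\nabla g(x^*)$, and let $\Sigma$ be the covariance matrix of $G(x^*,\xi)$.

**Theorem 3.2** *Let Assumptions A, B and C hold, and let $\hat x$ be the output of Algorithm 2. The following limits hold in distribution as $N\to\infty$.*

*(i) If $\theta$ is fixed, then $\sqrt N(\hat x-x^*)\to\mathcal N\big(0,(1-\theta)^{-1}J^{-1}\Sigma J^{-1}\big)$.*

*(ii) If $\nabla g$ is Hölder continuous at $x^*$ and $\theta=1/\ln N$, then $\sqrt N(\hat x-x^*)\to\mathcal N(0,J^{-1}\Sigma J^{-1})$.*

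**Proof** Put $t=1/(\Lambda+1)$, $d=z'-z$ and $\bar e=\bar u-g(z)$. Let $J_1$ and $J_2$ be the averages of $\nabla g$ over the segments $[z,\hat x]$ and $[\hat x,z']$. Then

$$g(\hat x)-g(z)=tJ_1d,\qquad g(z')-g(\hat x)=(1-t)J_2d .$$

Since $g(z')=h(z')-\Lambda\bar u$ and $t\Lambda=1-t$, these equations give

$$g(\hat x)=-(1-t)\bar e+t\,h(z')+t(1-t)(J_1-J_2)d . \tag{3.2}$$

We use the usual notation $O_p$, $o_p$ for orders in probability. By Theorem 3.1, $g(z)=O_p(N_0^{-1/2})$. Also $\bar e=O_p(N^{-1/2})$, and hence $h(z)=O_p(\Lambda N_0^{-1/2})$. Applying Theorem 3.1 to $h$, conditionally on $z$ and $\bar u$, we get $h(z')=O_p(N_0^{-1/2})$. By (2.2), both $d$ and $z-x^*$ are $O_p(\Lambda N_0^{-1/2})$.

The second term of (3.2) is $o_p(N^{-1/2})$, because $\theta\Lambda^2\to\infty$. The third term is $\|J_1-J_2\|\,O_p((\theta N)^{-1/2})$. In case (i), continuity gives $\|J_1-J_2\|=o_p(1)$. In case (ii), $\|J_1-J_2\|=O_p(N^{-\gamma})$ for some $\gamma>0$. In both cases,

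$$g(\hat x)=-\bar e+o_p(N^{-1/2}).$$

Let $\xi_1,\dots,\xi_{N_1}$ be the samples of Step 2, and let $\bar e_*$ be the mean of the $G(x^*,\xi_i)$. Given $z$, the second moment of $\bar e-\bar e_*$ is at most $N_1^{-1}E_\xi\|G(z,\xi)-G(x^*,\xi)\|^2$. So $\bar e-\bar e_*=o_p(N^{-1/2})$ by Assumption C. The central limit theorem now gives $\sqrt{N_1}\,g(\hat x)\to\mathcal N(0,\Sigma)$.

The map $g^{-1}$ has derivative $J^{-1}$ at $0$, and $N_1/N$ tends to $1-\theta$ in case (i) and to $1$ in case (ii). Both claims follow. □

**Remark** The covariance in (ii) is the Cramér-Rao bound. Indeed, let $g(x)=J(x-x^*)$ with $J$ known, and let the noise be additive and Gaussian. An evaluation at any point is then equivalent to one observation from $\mathcal N(x^*,J^{-1}\Sigma J^{-1})$.

## 4 A Lower Bound

In view of Theorem 3.2, one might expect that (3.1) holds for some method with at most a logarithmic factor in place of $\kappa^4$. This section shows that it does not.

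The difficult equation is a chain of $\lambda^{-5}$ cells, where $\lambda\le\frac12$ is the reciprocal of an integer. At any point with a small residual, a signal of size about one passes through the whole chain. Yet the gradient in the first undiscovered cell is only $O(\lambda)$, however large the discovered variables are made. This prevents the magnification used in Algorithm 2.

In this section, subscripts on $U$, $W$ and $\Phi$ denote partial derivatives. All constants are independent of $\lambda$. We begin with two modifications of the product of two real numbers.

**Lemma 4.1** *(i) There is a smooth, compactly supported function $W(t,v)$ with $\|\nabla^2W\|\le1$ and $W(t,v)=tv$ for $|t|,|v|\le2$.*

*(ii) For every $L>0$ there is a $C^2$ function $U(p,a)$ with $U(p,a)=pa$ for $|p|+|a|\le L$, and*

$$\|\nabla^2U\|\le1,\qquad |U_a|\le2L,\qquad |U_{aa}|\le\min\{1/2,\ |U_a|/L\}. \tag{4.1}$$

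**Proof** (i) Use the orthogonal coordinates $X=(t+v)/\sqrt2$ and $Y=(t-v)/\sqrt2$. Choose a smooth function $\phi$, supported in some interval $[-R_1,R_1]$, with $|\phi''|\le1$ and $\phi(X)=X^2/2$ on $[-3,3]$. Choose a smooth, compactly supported $\chi:R\to[0,1]$ that equals $1$ on $[-R_1,R_1]$ and satisfies $|\chi''|\le\omega$, where $\omega>0$ is small. Set

$$W=\phi(X)\chi(Y)-\phi(Y)\chi(X).$$

If $|X|,|Y|\le R_1$, the Hessian is $\mathrm{diag}(\phi''(X),-\phi''(Y))$. If $|Y|>R_1$, it has diagonal entries $\phi''\chi$, $\phi\chi''$ and off-diagonal entry $\phi'\chi'$. Its norm is then at most one provided that $|\phi\chi''|\le1$ and

$$(\phi'\chi')^2\le(1-\chi)(1-|\phi\chi''|).$$

Taylor's formula for the nonnegative function $1-\chi$ gives $(\chi')^2\le2\omega(1-\chi)$. Both conditions therefore hold for small $\omega$. The case $|X|>R_1$ is symmetric.

(ii) Let $\psi(0)=\psi'(0)=0$ and $\psi''(s)=\min\{1,\exp(1-|s|/L)\}$. Put

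$$U(p,a)=\tfrac12[\psi(a+p)-\psi(a-p)].$$

The Hessian has eigenvalues $\psi''(a+p)$ and $-\psi''(a-p)$. Moreover,

$$U_a=\frac12\int_{a-p}^{a+p}\psi''(s)\,ds,\qquad U_{aa}=\frac12[\psi''(a+p)-\psi''(a-p)].$$

Now (4.1) follows from $0<\psi''\le1$, $\int_R\psi''=4L$, and $|\psi'''|\le\psi''/L$ almost everywhere. □

Fix a smooth odd function $r_0$ such that $0\le r_0'\le1$, $r_0(s)=s$ for $|s|\le\frac12$, and $r_0'(s)=0$ for $|s|\ge1$. Put $r(s)=\lambda r_0(s/\lambda)$ and $\rho(s)=s-r(s)$. Then

$$|r|\le\lambda,\qquad |r''|\le C/\lambda,\qquad |\rho(s)|\le\min\{|s|,\ 2s^2/\lambda\}. \tag{4.2}$$

Take $L=C_1/\lambda$, where $C_1\ge2$ is a constant fixed in the next proof. We define a *cell* $\Phi(p,v,y,w)$ as the stationary value, with respect to $(a,b)$, of

$$U(p,a)-ab+y(b-w)+W(t,v),\qquad t=w+r(b-w).$$

The stationarity conditions are

$$b=U_a(p,a),\qquad a=y+r'(b-w)\,W_t(t,v). \tag{4.3}$$

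**Lemma 4.2** *If $C_1$ is large enough, (4.3) has a unique solution for every $(p,v,y,w)$. The function $\Phi$ is $C^2$, satisfies $\|\nabla^2\Phi\|\le C/\lambda$, and has the derivatives*

$$\Phi_p=U_p(p,a),\quad \Phi_v=W_v(t,v),\quad \alpha:=\Phi_y=b-w,\quad \beta:=\Phi_w=W_t(t,v)-a . \tag{4.4}$$

*If a dot denotes differentiation along any direction $(\dot p,\dot v,\dot y,\dot w)$, then*

$$\|(\dot\Phi_p,\dot\Phi_v)\|\le\|(\dot p,\dot v)\|+C\|(\dot\alpha,\dot\beta)\|, \tag{4.5}$$

$$\|(\dot y,\dot w)\|\le C\|(\dot p,\dot v)\|+C\lambda^{-1}\|(\dot\alpha,\dot\beta)\|. \tag{4.6}$$

**Proof** Let $k(b,w,v)=r'(b-w)W_t(t,v)$. Then $\|\nabla k\|\le C/\lambda$. Moreover, $\nabla k=0$ unless $|b-w|\le\lambda$ and $(t,v)$ lies in the support of $W$. In that case $|b|=|t+\rho(b-w)|\le C$. At a solution of (4.3), we have $|U_{aa}|\le|b|/L$ by (4.1). We can therefore fix $C_1$ so that

$$|U_{aa}|\,\|\nabla k\|\le\tfrac12\quad\text{at every solution of (4.3)}. \tag{4.7}$$

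The system (4.3) reduces to the scalar equation

$$b-U_a\big(p,\,y+k(b,w,v)\big)=0 .$$

Its left-hand side tends to $\pm\infty$ as $b\to\pm\infty$, and has derivative at least $\frac12$ at each zero. So there is exactly one zero. By the implicit function theorem, $a$ and $b$ are $C^1$ functions of $(p,v,y,w)$.

Stationarity gives (4.4), which shows that $\Phi$ is $C^2$. Along a unit direction, (4.7) gives $|\dot b|\le C$. Hence $|\dot t|\le C$ and $|\dot a|\le C/\lambda$, and the bound on $\nabla^2\Phi$ follows.

Next, $t=b-\rho(\alpha)$ and $a=W_t-\beta$. Thus

$$\dot b=U_{pa}\dot p+U_{aa}\dot a,\qquad \dot t=\dot b-\rho'(\alpha)\dot\alpha,\qquad \dot a=W_{tt}\dot t+W_{tv}\dot v-\dot\beta .$$

Since $|U_{aa}W_{tt}|\le\frac12$, these equations determine $\dot a,\dot b,\dot t$ as linear functions of $(\dot p,\dot v,\dot\alpha,\dot\beta)$ with bounded coefficients. The same is then true of $\dot\Phi_p$ and $\dot\Phi_v$.

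When $\dot\alpha=\dot\beta=0$, the bounds $\|\nabla^2U\|\le1$ and $\|\nabla^2W\|\le1$ give

$$\dot\Phi_p^2+\dot b^2\le\dot p^2+\dot a^2,\qquad \dot a^2+\dot\Phi_v^2\le\dot b^2+\dot v^2 .$$

Adding these inequalities proves (4.5) in this case. The general case follows by linearity.

Finally, (4.6) follows by differentiating $w=b-\alpha$ and $y=a-r'(\alpha)W_t(t,v)$. □

Let $\ell=\lambda^{-5}$ and $\mu=1-1/\ell$. Divide $z\in R^{4\ell}$ into blocks $z_j=(v_j,y_j,w_j,p_j)$, $j=1,\dots,\ell$. Let $P_j$ be the projection onto the first $j$ blocks, with $P_0=0$. With the constant $p_0=1$, define

$$F(z)=\sum_{j=1}^{\ell}\big[\mu\,\Phi(p_{j-1},v_j,\lambda^2y_j,w_j)-p_jv_j\big].$$

**Lemma 4.3** *(i) The singular values of $\nabla^2F(z)$ lie in $[\lambda^9/C,\ C/\lambda]$ for every $z$.*

*(ii) If $z=P_jz$ and $j<\ell$, then $(I-P_j)\nabla F(z)$ lies in block $j+1$ and has norm at most $C\lambda$.*

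*(iii) If $\|\nabla F(z)\|\le\lambda^{5/2}/100$, then $p_\ell\ge1/5$.*

**Proof** Mark the quantities of the $j$th cell by the index $j$, and put $\Phi_p^{\ell+1}=0$. Then

$$F_{v_j}=\mu\Phi_v^j-p_j,\quad F_{p_j}=\mu\Phi_p^{j+1}-v_j,\quad F_{y_j}=\mu\lambda^2\alpha_j,\quad F_{w_j}=\mu\beta_j . \tag{4.8}$$

(i) Different cells involve disjoint variables, so the upper bound follows from Lemma 4.2.

For a direction $\dot z$, put $H=\|\nabla^2F(z)\dot z\|$, and let $D$ be the norm of the vector of all $\dot p_j$ and $\dot v_j$. By (4.8), the vector of all $\dot\alpha_j$ and $\dot\beta_j$ has norm at most $2\lambda^{-2}H$. The first two equations of (4.8), together with (4.5), give

$$D\le\mu D+C\lambda^{-2}H .$$

Hence $D\le C\lambda^{-7}H$. By (4.6), the vector of all $\lambda^2\dot y_j$ and $\dot w_j$ also has norm at most $C\lambda^{-7}H$. Therefore $\|\dot z\|\le C\lambda^{-9}H$.

(ii) At an argument $(p,0,0,0)$, the solution of (4.3) is $a=0$, $b=U_a(p,0)$. Indeed, $|t|=|r(b)|\le\lambda$, so $W_t(t,0)=0$. Consequently,

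$$|\Phi_v|=|t|\le\lambda,\qquad |\alpha|=|b|\le2C_1/\lambda,\qquad \beta=0 .$$

If also $p=0$, then $\nabla\Phi=0$. The claim now follows from (4.8).

(iii) We construct a point $\bar z$ with the same gradient as $z$, at which all cells lie in the bilinear regions of $U$ and $W$. Put $c_0=1/100$, and evaluate $\alpha_j$, $\beta_j$ and the derivatives of $F$ at $z$.

By the Cauchy-Schwarz inequality, each of $\sum|F_{v_j}|$, $\sum|F_{p_j}|$ and $\mu\sum|\beta_j|$ is at most $c_0$. By (4.2) and (4.8),

$$\sum_j|\rho(\alpha_j)|\le\frac2\lambda\cdot\frac{c_0^2\lambda^5}{\mu^2\lambda^4}\le8c_0^2\le c_0 .$$

Starting from $\bar p_0=1$ and $\bar v_\ell=-F_{p_\ell}$, define

$$\bar p_j=\mu(\bar p_{j-1}-\rho(\alpha_j))-F_{v_j},\qquad \bar v_j=\mu(\bar v_{j+1}-\beta_{j+1})-F_{p_j}.$$

Then $|\bar p_j-\mu^j|\le2c_0$ and $|\bar v_j|\le2c_0$. Set

$$b_j=\bar p_{j-1},\quad a_j=\bar v_j-\beta_j,\quad \bar w_j=b_j-\alpha_j,\quad \lambda^2\bar y_j=a_j-r'(\alpha_j)\bar v_j .$$

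We have $t_j=\bar p_{j-1}-\rho(\alpha_j)$. The points $(\bar p_{j-1},a_j)$ and $(t_j,\bar v_j)$ lie inside the bilinear regions. Hence $(a_j,b_j)$ solves (4.3), and the $j$th cell has gradient $(a_j,t_j,\alpha_j,\beta_j)$.

By (4.8), $\nabla F(\bar z)=\nabla F(z)$. Part (i) and Hadamard's theorem give $\bar z=z$. Thus $p_\ell\ge\mu^\ell-2c_0\ge\frac14-\frac1{50}>\frac15$. □

It remains to hide the chain in the noise. We use the probabilistic chain technique of Arjevani et al. [2] and the random rotation argument of Carmon et al. [3].

A *method of radius $R$* chooses its evaluation points and its output in the ball $\|x\|\le R$. These points may be arbitrary measurable functions of the earlier answers and of a random seed.

**Theorem 4.1** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $m,M,\sigma,\varepsilon,R>0$ with $\kappa=M/m\ge\kappa_0$, and let $n$ be sufficiently large in terms of these numbers. Consider any method of radius $R$ that makes*

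$$N\le c\,\kappa^{1/5}\sigma^2/\varepsilon^2$$

*evaluations. Then there is a problem satisfying Assumptions A, B and C, with $\|g(0)\|\le\kappa\varepsilon$, on which its output satisfies*

$$P\big(\|g(\hat x)\|>2\varepsilon\big)\ge\tfrac12 .$$

**Proof** By Lemma 4.3 (i), we can choose $\lambda$ of order $\kappa^{-1/10}$ so that the ratio of the two bounds there is at most $\kappa$. Put

$$\tilde g(z)=200\,\varepsilon\lambda^{-5/2}\,\nabla F(\zeta z),$$

where $\zeta>0$ is chosen so that $\nabla\tilde g$ has singular values in $[m,M]$. For $\tilde g$, Lemma 4.3 (ii) holds with the bound $s=C\varepsilon\lambda^{-3/2}$. In particular, $\|\tilde g(0)\|\le s\le\kappa\varepsilon$ if $\kappa_0$ is large. Lemma 4.3 (iii) becomes

$$\|\tilde g(z)\|\le2\varepsilon\ \Longrightarrow\ \|z_\ell\|\ge1/(5\zeta). \tag{4.9}$$

Since $\ell/s^2$ is of order $\lambda^{-2}\varepsilon^{-2}$, we can choose $c$ so that $N\le\ell\sigma^2/(16s^2)$.

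*The problem.* Let $O$ be a uniformly random $n\times4\ell$ matrix with orthonormal columns. Put $\gamma(z)=\tilde g(z)-Mz$ and

$$g(x)=Mx+O\gamma(O^Tx).$$

The Jacobian is $M(I-OO^T)+O\nabla\tilde g\,O^T$, so Assumption A holds. Also $\|g(x)\|\ge\|\tilde g(O^Tx)\|$, with equality at $x=0$.

*The noise.* Let $\xi=(\xi',\xi'')$ consist of independent Bernoulli variables with means

$$\pi'=\min\{1,2s^2/\sigma^2\},\qquad \pi''=\frac1{8(N+1)} .$$

Choose $0<\eta<1/(5\zeta)$ so that $4M^2\ell\eta^2/\pi''\le\sigma^2/2$. For $z=O^Tx$, let $j$ be the largest index with $\|z_j\|>\eta$, or $0$ if there is none. Put $\bar z=P_jz$ and

$$G(x,\xi)=Mx+O\Big[P_j\gamma(\bar z)+\frac{\xi'}{\pi'}(I-P_j)\gamma(\bar z)+\frac{\xi''}{\pi''}\big(\gamma(z)-\gamma(\bar z)\big)\Big]. \tag{4.10}$$

This estimate is unbiased. Since $\gamma$ is $2M$-Lipschitz and $\|z-\bar z\|^2\le\ell\eta^2$, its variance is at most

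$$(1/\pi'-1)s^2+4M^2\ell\eta^2/\pi''\le\sigma^2 .$$

Near the solution, (4.9) gives $j=\ell$, so the noise vanishes there. Thus Assumptions B and C hold.

*An auxiliary run.* Let $x_1,\dots,x_N$ denote the evaluation points, and let $x_{N+1}$ be the output. Put $c_i=\min\{\ell,\sum_{k<i}\xi'_k\}$. In the auxiliary run, the $i$th answer is computed from (4.10) with $\xi''=0$ and with $P_{c_i}O^Tx_i$ in place of $z$.

Fix the seed and all $\xi'_k$. By Lemma 4.3 (ii) and induction, the point $x_i$ of this run depends only on the first $4c_i$ columns of $O$. Given those columns, each remaining column is uniform on a unit sphere in a subspace of dimension at least $n-4\ell$. Hence

$$E\|(I-P_{c_i})O^Tx_i\|^2\le\frac{4\ell R^2}{n-4\ell}.$$

For large $n$, Markov's inequality shows that the following event has probability at least $7/8$:

$$\|(I-P_{c_i})O^Tx_i\|\le\eta\quad\text{for } i=1,\dots,N+1. \tag{4.11}$$

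With probability at least $7/8$, all $\xi''_k$ vanish. With probability at least $7/8$ we have $c_{N+1}<\ell$, because $\pi'N\le\ell/8$.

Suppose that all three events occur. By induction on $i$, the true and auxiliary runs coincide, since (4.11) ensures that they use the same $j$ and $\bar z$. The last block of $O^Tx_{N+1}$ has norm at most $\eta$. So (4.9) gives $\|g(x_{N+1})\|>2\varepsilon$.

This happens with probability at least $5/8$. Consequently, some fixed $O$ has the asserted property. □

**Remark** (1) The solution has norm at most $\kappa\varepsilon/m$, and $R$ may be arbitrarily larger than this. The noise (4.10) depends on the evaluation point, as is also allowed in [5] and [6].

(2) No radius is needed for methods whose points lie in the span of the earlier answers, such as Algorithms 1 and 2 started at $0$. Take $n=4\ell$, $O=I$ and $\eta=0$. Then $x_i=P_{c_i}x_i$ for all $i$, and the same bound follows.

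## 5 Extension

In simulation and in learning from data, one sample can often be evaluated at several points. We now show that, for sufficiently regular samples, this makes the leading term optimal uniformly over the class. In place of Assumptions B and C, we use the following condition.

**Assumption B′** Each sample $\xi$ may be used at two points. For all $x$ and $y$,

$$E\,G(x,\xi)=g(x),\qquad E\|G(x,\xi)-G(y,\xi)\|^2\le M^2\|x-y\|^2,$$

and $\sigma_*^2=E\|G(x^*,\xi)\|^2<\infty$.

We use the anchoring device of Johnson and Zhang [8], which Frostig et al. [7] applied to streaming convex problems. Put

$$B=\lceil480000\kappa^4\rceil,\qquad Q=8KB=O(\kappa^6).$$

To *anchor* at $z$ with $k$ samples, compute the mean $\bar u$ of $k$ evaluations at $z$. Define $\bar e=\bar u-g(z)$ and $h=g+\bar e$, so that $h(z)=\bar u$. By Assumption B′ and (2.2), conditionally on $z$,

$$E\|\bar e\|^2\le(\sigma_*+\kappa\|g(z)\|)^2/k . \tag{5.1}$$

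An *anchored sweep of weight $q$* is a sweep for $h$ that uses the estimates

$$\hat h(x)=\bar u+\frac1{qB}\sum_{i=1}^{qB}\big[G(x,\xi_i)-G(z,\xi_i)\big],$$

with fresh samples each time. It costs $qQ/2$ evaluations.

**Algorithm 3**

**Step 0.** Choose $x_0$ and $N\ge625Q$. Put $\tau=(Q/N)^{1/4}$, $N_0=\lceil\tau N\rceil$ and $N_1=N-2N_0$.

**Step 1.** Starting from $x_0$, follow the schedule with budget $N_0$. In a round of weight $q$, anchor at the current point with $qQ/2$ samples and perform one anchored sweep of weight $1$. Call the final point $z$.

**Step 2.** Anchor at $z$ with $N_1$ samples.

**Step 3.** Keep this anchor. Starting from $z$, follow the schedule with budget $N_0$, where a round of weight $q$ is an anchored sweep of weight $q$. Return the final point $\hat x$.

**Lemma 5.1** *Let Assumptions A and B′ hold. The following bounds hold conditionally on the past.*

*(i) An anchored sweep of weight $q$ from $x$ to $x'$ satisfies*

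$$E\|h(x')\|^2\le\frac{\|h(x)\|^2}{40}+\frac{\|\bar u\|^2}{40q}.$$

*(ii) A round of weight $q$ in Step 1 from $x$ to $x'$ satisfies*

$$E\|g(x')\|^2\le\frac{\|g(x)\|^2}{4}+\frac{10\sigma_*^2}{qQ}.$$

**Proof** (i) By (2.2), $M\|x-z\|\le\kappa\|h(x)-\bar u\|$. Therefore

$$E\|\hat h(x)-h(x)\|^2\le\frac{2\kappa^2}{qB}\big(\|h(x)\|^2+\|\bar u\|^2\big).$$

So Lemma 2.2 applies with $\nu^2=2\kappa^2\|\bar u\|^2/(qB)$.

(ii) The sweep starts at the anchor. Hence (i) gives

$$E\|h(x')\|^2\le\tfrac1{20}E\|\bar u\|^2=\tfrac1{20}\big(\|g(x)\|^2+E\|\bar e\|^2\big).$$

Since $g=h-\bar e$, it follows from (5.1) that

$$E\|g(x')\|^2\le\frac{\|g(x)\|^2}{10}+\frac{4.2\,(\sigma_*^2+\kappa^2\|g(x)\|^2)}{k}.$$

The claim follows because $k=qQ/2\ge30\kappa^2$. □

**Theorem 5.1** *Under Assumptions A and B′, Algorithm 3 uses at most $N$ evaluations and satisfies*

$$\big(E\|g(\hat x)\|^2\big)^{1/2}\le(1+C\tau)\frac{\sigma_*}{\sqrt N}+2^{-1/(6\tau^3)}\|g(x_0)\|,$$

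*where $\tau=O((\kappa^6/N)^{1/4})$.*

**Proof** Write $|X|_2=(E\|X\|^2)^{1/2}$ and $D=2^{-1/(6\tau^3)}\|g(x_0)\|$. The choice of parameters gives

$$\tau\le\tfrac15,\qquad Q/N_0\le\tau^3,\qquad N_1\ge(1-3\tau)N,\qquad \kappa/\sqrt{N_1}\le\tau^2 .$$

By Lemma 5.1 (ii) and Lemma 2.3 with $A=10\sigma_*^2/Q$,

$$|g(z)|_2\le D+11\sigma_*/\sqrt{\tau N}.$$

For the anchor of Step 2, (5.1) then gives

$$|\bar e|_2\le\frac{\sigma_*}{\sqrt{N_1}}+\tau^2|g(z)|_2\le(1+C\tau)\frac{\sigma_*}{\sqrt N}+\tau^2D .$$

Conditionally on this anchor, Lemma 5.1 (i) allows us to apply Lemma 2.3 to Step 3 with $A=\|\bar u\|^2/40$. Since $4^{-s}\le1/s$ for $s>0$, we obtain

$$|h(\hat x)|_2\le(7Q/N_0)^{1/2}|\bar u|_2\le3\tau^{3/2}\big(|g(z)|_2+|\bar e|_2\big).$$

Substituting these bounds into $|g(\hat x)|_2\le|h(\hat x)|_2+|\bar e|_2$ proves the theorem. □

The leading term $\sigma_*/\sqrt N$ cannot be improved in the worst case. For $g(x)=x-x^*$ with additive Gaussian noise, it is the minimax error of estimating a mean.

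We close with the limits of these results. Assumption A is imposed on all of $R^n$, as in [16], whereas [10] imposes its conditions only on a convex set containing a level set. The methods require the bounds $m$ and $M$. The numerical constants and the threshold $\kappa^6$ in Theorem 5.1 have not been optimized. Finally, the exponents in Theorems 3.1 and 4.1 do not match. Sharp stochastic bounds are known for general nonconvex minimization [2], [4], and finding the sharp exponent for symmetric equations remains open.
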